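\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}{Observation}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\Span}{span}

\title{\bf The Geometry of ReLU Classifiers:\\
Non-smoothness of the DIM distribution via dilations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.}
A neural network classifier singles out, at each point of its data space, the directions that affect its prediction. They form the image of the Data Information Matrix (DIM) and define a distribution. Novelli, Tron, Latini and Fioresi proved that, for a ReLU network with generic weights, this distribution is non smooth unless it is constant. We give a proof of their theorem in a few lines. The distribution does not change along rays, so if it is smooth, its value at the origin is contained in all its other values. For generic weights the value at the origin has the largest possible dimension, so all the values coincide. The exceptional weights are described by a single rank condition. We also treat networks with biases, and we show that without biases the non-constancy hypothesis can be dropped when the input dimension is at least the number of classes.

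\section{Introduction}\label{intro}

One way to study the geometry of high dimensional data is to look at it through a trained classifier. Grementieri and Fioresi \cite{gf} did so with the data space analogue of the Fisher matrix, now called the Data Information Matrix (DIM). Its image is a distribution $\cD$, which for a ReLU network is integrable wherever it is smooth and of constant rank. Tron and Fioresi \cite{tf} showed that the rank changes only on a null set. Since ReLU has a corner, the natural generators of $\cD$ are discontinuous, but this does not rule out other, smooth, generators. The question was settled by Novelli, Tron, Latini and Fioresi \cite[Thm.~3.2]{ntlf}. In its precise form \cite[Thm.~A.3]{ntlf}, their theorem says that the weights for which $\cD$ is smooth and non constant lie in a closed set of measure zero.

Their proof, the only one we are aware of, starts from the family of hyperplanes provided by \cite{tf} and from points lying on just one of them. Smoothness gives an inclusion between the row spaces of the two one-sided Jacobians at such a point. One then selects a hyperplane where the inclusion is strict, expresses one Jacobian as a specialization of the other, and compares their minors as polynomials in the weights.

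Our aim is to show that it is enough to look at one point, the origin. The networks of \cite{ntlf} are positively homogeneous, so every value of $\cD$ is taken arbitrarily close to the origin. At the origin itself the Jacobian is the plain product of the weight matrices. No hyperplanes, one-sided Jacobians or specializations are needed, and the exceptional set becomes explicit.

The ingredients are not new. Homogeneity is a standard property, see for instance Hanin and Rolnick \cite[App.~D]{hr}. Taking the limit of a vector field inside a fixed subspace is the idea of \cite[Lemma~A.1]{ntlf}, and that paper also obtains genericity from minors. Our contribution is to take the limit along rays, after which a dimension count finishes the proof.

In Sec.~\ref{ig-sec} we fix the notation and write $\cD$ as the row space of a product of matrices.

In Sec.~\ref{distr-sec} we prove the main result, Thm.~\ref{main}. Nothing after that proof is needed for it. We then state two complements, one on biases and one on the non-constancy hypothesis, which are proved in App.~\ref{bias-app} and App.~\ref{const-app}.

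In Sec.~\ref{foliat-sec} we recover the singular foliation of \cite{ntlf} by writing down its leaves.

\section{Preliminaries on Information Geometry}\label{ig-sec}

We work in the setting of \cite[Sec.~3]{ntlf}. Fix $\ell\ge2$ and positive integers $n_0=d$, $n_1,\dots,n_{\ell-1}$, $n_\ell=C\ge2$. A point $w=(W_1,\dots,W_\ell)$ of the parameter space $\R^n$ consists of matrices $W_k$ of size $n_k\times n_{k-1}$. For $x$ in the data space $\R^d$, the \emph{score} $s$ and the class probabilities $p_i$ are given by
\begin{equation}\label{net}
z_1(x)=W_1x,\qquad z_{k+1}(x)=W_{k+1}\ReLU(z_k(x)),\qquad s=z_\ell,\qquad
p_i=\frac{e^{s_i}}{\sum_j e^{s_j}},
\end{equation}
where $\ReLU(t)=\max\{t,0\}$ acts on each entry. As in \cite{ntlf}, gradients in $x$ are computed at every point by the chain rule, with the convention $\ReLU'(0)=1$.

The \emph{data information matrix} is $D(x,w)=\sum_i p_i\,\nabla_x\log p_i\,(\nabla_x\log p_i)^T$, and the \emph{DIM distribution} is its image. As all the $p_i$ are positive, this is
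$$
x\mapsto\cD_x=\Span\{\nabla_xp_i\}_{i=1}^C=\Span\{\nabla_x\log p_i\}_{i=1}^C\subset\R^d.
$$

A \emph{pattern} is a tuple $\sigma=(\sigma_1,\dots,\sigma_{\ell-1})$, where $\sigma_k$ is a diagonal $n_k\times n_k$ matrix with entries in $\{0,1\}$. The pattern $\sigma(x)$ of a point $x$ is defined by $\sigma_k(x)_{jj}=1$ if and only if $z_k(x)_j\ge0$, so that $\sigma_k(x)$ is the Jacobian of ReLU at $z_k(x)$. Let $B$ be the $(C-1)\times C$ matrix with $(Bs)_i=s_i-s_C$, and put
$$
J_\sigma=BW_\ell\,\sigma_{\ell-1}W_{\ell-1}\cdots\sigma_1W_1 .
$$
We write $\row M$ for the row space of a matrix $M$. The following elimination of the softmax is known in equivalent forms, see \cite{tf} and \cite[Obs.~2]{ntlf}.

\begin{observation}\label{obs-row}
Differentiating $\log p_i=s_i-\log\sum_je^{s_j}$ gives
$$
\nabla_x\log p_i=\sum_jp_j(\nabla_xs_i-\nabla_xs_j),\qquad
\nabla_xs_i-\nabla_xs_C=\nabla_x\log p_i-\nabla_x\log p_C .
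$$
Hence $\cD_x$ is the span of the vectors $\nabla_xs_i-\nabla_xs_C$. By the chain rule,
\begin{equation}\label{row}
\cD_x=\row J_{\sigma(x)} .
\end{equation}
\end{observation}

\section{Non-smoothness of the DIM distribution}\label{distr-sec}

We use the notion of smoothness of \cite[Def.~3.1]{ntlf}, which allows the rank to vary.

\begin{definition}
A \emph{distribution} $\Delta$ on an open set $U\subset\R^d$ is a family of linear subspaces $\Delta_x\subset\R^d$, $x\in U$. It is \emph{smooth} if near every point there are smooth vector fields $X^1,\dots,X^m$ with $\Delta_y=\Span\{X^1(y),\dots,X^m(y)\}$ for all $y$ in their domain. It is \emph{constant} if $\Delta_x$ does not depend on $x$.
\end{definition}

Constant distributions are smooth. The theorem of Novelli, Tron, Latini and Fioresi is the converse for a generic network. To state it with an explicit exceptional set, let
$$
J=BW_\ell\cdots W_1,\qquad r=\min\{d,n_1,\dots,n_{\ell-1},C-1\},\qquad
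Z=\{w\in\R^n\mid\rank J<r\}.
$$

\begin{theorem}\label{main}
The set $Z$ is closed and has measure zero. If $w\notin Z$ and $\cD$ is smooth, then $\cD$ is constant. Thus the weights for which $\cD$ is smooth and non constant lie in a closed set of measure zero.
\end{theorem}

\begin{proof}
If every $W_k$ has the identity $I_r$ in its upper left corner and zeros elsewhere, then so does $J$. Hence $Z$, the common zero set of the $r\times r$ minors of $J$, is closed and lies in the zero set of a nonzero polynomial. It therefore has measure zero.

Let $w\notin Z$ and $x\in\R^d$. All the $z_k$ vanish at the origin, so every $\sigma_k(0)$ is an identity matrix and $\cD_0=\row J$ by (\ref{row}). Every $J_\sigma$ has rank at most $r$, by the sizes of its factors. So
$$
\dim\cD_x\le r=\dim\cD_0 .
$$
For $t>0$ we have $z_k(tx)=tz_k(x)$, hence $\sigma(tx)=\sigma(x)$ and $\cD_{tx}=\cD_x$. If the smooth vector fields $X^1,\dots,X^m$ span $\cD$ near the origin, then $X^i(tx)\in\cD_x$ for small $t>0$. Letting $t\to0$ gives $X^i(0)\in\cD_x$. Therefore $\cD_0\subset\cD_x$, and the dimensions force $\cD_x=\cD_0$.
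\end{proof}

\begin{remark}
The proof uses the generators only near the origin, and only their continuity. It also applies to $\cD_s=\Span\{\nabla_xs_i\}$, the distribution used in place of $\cD$ in \cite[App.~A]{ntlf}: replace $B$ by $I_C$ and $C-1$ by $C$. Finally, the condition $\rank J=r$ can be checked on any given network. In a linear family of weights, such as a convolutional architecture, it holds generically as soon as it holds for one member.
\end{remark}

\begin{observation}\label{obs-ex}
In general one can omit neither the exceptional set nor the non-constancy hypothesis. Take $d=1$ and $\ell=n_1=C=2$, and write $W_1=(a_1,a_2)^T$, $BW_2=(c_1,c_2)$. If $a_1>0>a_2$, then $\cD_x$ is spanned by
$$
c_1a_1\ \text{ for }x>0,\qquad c_1a_1+c_2a_2\ \text{ for }x=0,\qquad c_2a_2\ \text{ for }x<0.
$$
For $a_1=-a_2=c_1=c_2=1$, the distribution is spanned by $x\partial_x$, so it is smooth and non constant. For $c_1>0>c_2$ we get $\cD_x=\R$ for all $x$, so $\cD$ is constant, hence smooth, on a nonempty open set of weights. In particular \cite[Thm.~3.2]{ntlf} has to be read with the hypothesis stated in \cite[Thm.~A.3]{ntlf}.
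\end{observation}

We turn to the two complements. The layers in \cite{ntlf} are linear, while those in \cite{tf} are affine: a bias $b_k\in\R^{n_k}$ is added in the definition of each $z_k$ in (\ref{net}). Formula (\ref{row}) still holds, but homogeneity is lost. The same dimension count then works at every point, at the price of one rank condition for each pattern.

\begin{proposition}\label{bias}
There is a closed set $Z'\subset\R^n$ of measure zero with the following property. For $w\notin Z'$ and arbitrary biases, if $\cD$ is smooth on a connected open set $U\subset\R^d$, then $\cD$ is constant on $U$.
\end{proposition}

The proof is in App.~\ref{bias-app}. With zero biases, this also shows that non-smoothness is not confined to the origin: generically it occurs wherever $\cD$ fails to be locally constant.

For the networks (\ref{net}), in the dimensions that are usual in classification, the non-constancy hypothesis is generically satisfied.

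\begin{proposition}\label{nonconst}
Assume that there are no biases and that $r<d$, as is the case when $C\le d$. Then $\cD$ is non constant and non smooth for all weights outside a closed set of measure zero.
\end{proposition}

The proof is in App.~\ref{const-app}.

\section{Integrability of the modified DIM distribution}\label{foliat-sec}

In \cite[Props.~3.3, 4.4]{ntlf} the distribution $\cD$ is made smooth by setting it to zero on finitely many hyperplanes, and the result is integrated with the Stefan-Sussmann theorem. Formula (\ref{row}) gives the leaves directly.

\begin{definition}
Let $\cH$ be a finite union of hyperplanes such that, on each connected component $\Omega$ of $\R^d\setminus\cH$, the distribution $\cD$ has a constant value $V_\Omega$. Following \cite{ntlf}, put $\widehat\cD_x=0$ for $x\in\cH$ and $\widehat\cD_x=\cD_x$ for $x\notin\cH$.
\end{definition}

Such an $\cH$ exists for every network (\ref{net}). Indeed, as $k<\ell$ and $\sigma$ vary, the entries of $W_k\sigma_{k-1}\cdots\sigma_1W_1x$ are finitely many linear forms in $x$. Let $\cH$ be the union of the kernels of the nonzero ones. On a component $\Omega$ each form has constant sign or vanishes identically. By induction on $k$, each $\sigma_k(x)$ is constant on $\Omega$, and by (\ref{row}) so is $\cD$.

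\begin{proposition}
The distribution $\widehat\cD$ is smooth. It is also integrable: every point lies on a submanifold $L$ with $T_yL=\widehat\cD_y$ for all $y\in L$.
\end{proposition}

\begin{proof}
We use a one-sided version of the cutoff of \cite{ntlf}: let $\phi(t)=e^{-1/t^2}$ for $t>0$ and $\phi(t)=0$ otherwise. Write $\Omega=\{f_1>0,\dots,f_K>0\}$ with $f_j$ affine. The smooth function $\rho_\Omega=\prod_j\phi\circ f_j$ is nonzero exactly on $\Omega$. So $\widehat\cD$ is spanned by the vector fields $\rho_\Omega v$, where $\Omega$ runs over the components and $v$ over a basis of $V_\Omega$. For the second claim, take $L=(x+V_\Omega)\cap\Omega$ if $x\in\Omega$, and $L=\{x\}$ if $x\in\cH$.
\end{proof}

\section{Conclusions}

The generic non-smoothness of the DIM distribution follows from two facts: the distribution is invariant under dilations, and generically its rank is maximal at the origin. This gives a short proof of the theorem of \cite{ntlf}, with a genericity condition that can be tested on a trained model by computing the rank of one matrix. In the presence of biases the rank is, generically, locally maximal at every point, and the conclusion is the same.

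\appendix

\section{Networks with biases}\label{bias-app}

Here we ask that all the products $J_\sigma$ have maximal rank. Conditions of this kind are used in work on identifiability, see \cite{pl} and \cite[Def.~3.1]{gm}. The argument is closer to \cite[App.~A]{ntlf} than our proof of Thm.~\ref{main}: like theirs, it rests on the fact that switching neurons off cannot raise the generic rank.

\begin{proof}[Proof of Prop.~\ref{bias}]
For a pattern $\sigma$ put
$$
r(\sigma)=\min\{d,\rank\sigma_1,\dots,\rank\sigma_{\ell-1},C-1\}.
$$
Then $\rank J_\sigma\le r(\sigma)$, with equality for some $w$. To see the latter, renumber each hidden layer so that the ones of $\sigma_k$ come first, and let every $W_k$ have $I_{r(\sigma)}$ in its upper left corner and zeros elsewhere. As in Thm.~\ref{main}, the finite union
$$
Z'=\bigcup_\sigma\{w\mid\rank J_\sigma<r(\sigma)\}
$$
is therefore closed and of measure zero.

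Let $w\notin Z'$, so that $\dim\cD_y=r(\sigma(y))$ for all $y$, whatever the biases. Fix $x\in U$. The $z_k$ are continuous, so their entries that are negative at $x$ remain negative nearby. Hence $\rank\sigma_k(y)\le\rank\sigma_k(x)$ for all $k$, and $\dim\cD_y\le\dim\cD_x$, for $y$ near $x$.

We also have $\cD_x\subset\cD_y$ for $y$ near $x$. Otherwise, since there are finitely many patterns, there is a sequence $y_j\to x$ along which $\cD_{y_j}$ is a fixed subspace $V$ not containing $\cD_x$. But smooth local generators $X^i$ of $\cD$ satisfy $X^i(x)=\lim_jX^i(y_j)\in V$, a contradiction.

Thus $\cD$ is locally constant on the connected set $U$, hence constant on it.
\end{proof}

\section{Non constant distributions}\label{const-app}

The idea is that the weights of a first layer neuron affect $\cD_0$, but do not affect $\cD$ at points where that neuron is off.

\begin{proof}[Proof of Prop.~\ref{nonconst}]
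Let $a$ be the first row of $W_1$, let $v$ be the first row of $J$, and let $c$ be the $(1,1)$ entry of $BW_\ell\cdots W_2$. Then $v=ca+v'$, where $c$ and $v'$ do not involve $a$. The polynomial $c$ is nonzero, since it equals $1$ at the weights chosen in the proof of Thm.~\ref{main}.

For each pattern $\sigma$, append the row $v$ to $J_\sigma$, and let $q_\sigma(w)$ be the sum of the squares of the $(r+1)\times(r+1)$ minors of the resulting $C\times d$ matrix. Let $Z''$ be the union of $Z$, $\{a=0\}$, $\{c=0\}$ and the zero sets of those polynomials $q_\sigma$ that do not vanish identically. This set is closed and of measure zero.

Suppose that $w\notin Z''$ and that $\cD$ is constant. Let $\sigma$ be the pattern of the point $x=-a^T$. Since $z_1(x)_1=-|a|^2<0$, we have $(\sigma_1)_{11}=0$, so $J_\sigma$ does not involve $a$. The space $\row J_\sigma=\cD_x=\cD_0$ has dimension $r$ and contains $v$. Hence $q_\sigma(w)=0$, and by the choice of $Z''$ the polynomial $q_\sigma$ vanishes identically.

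Now vary $a$, keeping $\sigma$ and all the other weights fixed. The matrix $J_\sigma$ does not change, while $v=ca+v'$ runs over all of $\R^d$, because $c\ne0$. As $r<d$, some choice of $a$ puts $v$ outside $\row J_\sigma$, and there $q_\sigma\ne0$. This contradiction shows that $\cD$ is non constant for every $w\notin Z''$. Since $Z\subset Z''$, it is non smooth by Thm.~\ref{main}.
\end{proof}

\end{document}
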